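# When semidefiniteness helps on the perfect matching and related polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare the disjunctive procedure and the Lovász–Schrijver procedures $N$ and $N_+$ on the matching, perfect matching and covering polytopes of graphs that need not be complete. On complete graphs, $N$ and $N_+$ are known to reach the perfect matching polytope in the same number of steps. We construct planar cubic graphs with $n$ nodes on which $N_+$ reaches it in one step, while $N$ needs $\Theta(\log n)$ steps and the disjunctive procedure needs $\Theta(n)$. Among graphs of bounded tree-width, this gap between $N$ and $N_+$ has the largest possible order. On the matching and covering polytopes of the same graphs, both $N$ and $N_+$ need $\Theta(\log n)$ steps.

We deduce that any integers $1\le s\le r$ are the $N_+$-index and the $N$-index of the perfect matching problem on some, possibly disconnected, graph. For the perfect matching problem on bricks, $N_+$-index 1 forces $N$-index 1, but $N_+$-index 2 puts no bound on the $N$-index.

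*Keywords:* Perfect matching; Covering; Lift and project; Semidefinite relaxations

## 1. Introduction

A lift and project procedure tightens a relaxation $\mathcal K\subset[0,1]^m$ step by step, until only the convex hull of its 0–1 points is left. The number of steps is called the *index* of $\mathcal K$. We consider, in order of increasing strength, the disjunctive (BCC) procedure of Balas, Ceria and Cornuéjols [4] and the procedures $N$ and $N_+$ of Lovász and Schrijver [11]. The last two differ only in a positive semidefiniteness (psd) constraint.

This constraint can save arbitrarily many steps on the stable set problem [11]. Goemans and Tunçel [10] studied when it helps in general. Aguilera, Bianchi and Nasini [1] examined the question on the matching, perfect matching and covering problems for complete graphs, building on work of Stephen and Tunçel [15]. They found that the psd constraint lowers the index of the matching problem and leaves that of the perfect matching problem unchanged. Other procedures on complete graphs were studied in [3,12], and complete hypergraphs in [2].

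The results of [1] raise the question of whether the degree equations of the perfect matching problem make the psd constraint superfluous on every graph. We know of no earlier example where the $N$- and $N_+$-indices of this problem differ.

We show that they can be arbitrarily far apart. Table 1 gives the indices for a family $H_k$ of planar cubic graphs. On this family, perfect matching is the only one of the three problems for which the psd constraint saves more than a constant factor.

**Table 1.** The indices on $K_{2s+1}$, $s\ge2$, as obtained in [1], and on $H_k$, which has $n=8(2^k-1)$ nodes.

| | $K_{2s+1}$: BCC | $N$ | $N_+$ | $H_k$: BCC | $N$ | $N_+$ |
|---|---|---|---|---|---|---|
| Matching | $s^2$ | $>s$ | $s$ | $\Theta(n)$ | $\Theta(\log n)$ | $\Theta(\log n)$ |
| Perfect matching | $s^2$ | $s$ | $s$ | $\Theta(n)$ | $\Theta(\log n)$ | $1$ |
| Covering | $s^2$ | $>s$ | $>s$ | $\Theta(n)$ | $\Theta(\log n)$ | $\Theta(\log n)$ |

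It follows that the obvious inequality is the only relation between positive $N_+$- and $N$-indices of the perfect matching problem (Corollary 15). For bricks we find exactly where such a relation breaks down: $N_+$-index 1 implies $N$-index 1, while $N_+$-index 2 implies no bound (Theorems 17 and 19). The logarithmic gap is optimal for bounded tree-width (Theorem 16). We do not know whether it is optimal among all graphs.

The upper bound for $N_+$ repeatedly uses the fact that $g^{\mathrm T}Yg=0$ implies $Yg=0$ when $Y$ is psd. Berkholz [5] used related reasoning to simulate the polynomial calculus by sums of squares. Our lower bounds follow the standard method of exhibiting matrices whose columns survive one step fewer [6,7,15].

Section 2 introduces the polytopes and the graphs, and Section 3 treats the disjunctive procedure. Section 4 describes $N$ and $N_+$ and constructs the matrix behind all our lower bounds for them. Their indices are studied in Sections 5 and 6. Section 7 is devoted to bricks.

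## 2. The three polytopes and the underlying graphs

Let $G=(V,E)$ be a simple graph. For $U\subset V$, let $E(U)$ be the set of edges inside $U$ and $\delta(U)$ the set of edges with exactly one end in $U$. We write $x(F)=\sum_{e\in F}x_e$.

The relaxations $\mathcal K_\le(G)$, $\mathcal K_=(G)$ and $\mathcal K_\ge(G)$ consist of the $x\in[0,1]^E$ with $x(\delta(v))\le1$, $=1$ and $\ge1$, respectively, at every node $v$. We write $\mathcal K$ for any of them and $\mathcal K^0$ for its set of 0–1 points. For odd $U$, the *$U$-inequality* is

$$x(E(U))\le\frac{|U|-1}2,\qquad x(\delta(U))\ge1,\qquad x(E(U)\cup\delta(U))\ge\frac{|U|+1}2$$

in the three respective cases. It is valid for $\mathcal K^0$. By Edmonds' theorem [8], adding the $U$-inequalities to $\mathcal K_=$ gives $\operatorname{conv}(\mathcal K^0_=)$.

Our graphs are built from *cells*. A cell $D_j$ of depth $j$ has two dangling edges, its first and second *terminal*. The cell $D_0$ has no nodes and a single edge, which serves as both terminals. For $j\ge1$, the cell $D_j$ is obtained as follows.

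1. Take a *square*, that is, nodes $A^+,A^-,B^+,B^-$ and the four edges $[A^\sigma,B^\rho]$, $\sigma,\rho\in\{+,-\}$. This is the *top square* of $D_j$.
2. Take two copies of $D_{j-1}$, the *children*, joined in series: one has terminals $c_1,c_2$ and the other has terminals $c_2,c_3$. Attach $c_1$ to $B^+$ and $c_3$ to $B^-$.
3. Attach the new terminals $a$ and $b$ to $A^+$ and $A^-$.

Thus $D_1$ is a square with the chord $c_1=c_2=c_3=[B^+,B^-]$ and two terminals. Edges that belong to no square are called *links*. Every node lies on one square and one link. Each cell has a mirror symmetry that exchanges its terminals. We identify signs with $\pm1$, and we use the name of a link also for its variable.

For $k\ge1$ we define two graphs.

- $H_k$ consists of two copies of $D_k$, its *halves*, that share the terminals $a$ and $b$.
- $J_k$ is obtained from $D_k$ by deleting the terminals and the node $A^+$ of the top square. In particular, $J_1$ is a triangle.

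The graph $H_k$ is cubic and has $8(2^k-1)$ nodes. It is planar, since the children of each cell can be drawn inside its top square. It has tree-width at most 3, being a subgraph of a graph built by pasting subdivisions of $K_4$ and one 4-cycle along single edges $[A^+,A^-]$.

In $\mathcal K(H_k)$, fix $a=1$ and $b=0$, and fix the four edges adjacent to $a$ at 0. This shows, for each of the three problems, that

$$\mathcal K(J_k)\times\mathcal K(J_k)\ \text{ is a face of }\ \mathcal K(H_k).\tag{1}$$

Let $q_k\in\mathcal K_=(J_k)$ have the value $1/2$ on all links and on the two edges at the top node $A^-$, and $1/4$ elsewhere. Note that $J_k$ has an odd number of nodes, so it has no perfect matching.

**Lemma 1.** *The graph $J_k$ is 2-connected, and $J_k-v$ has a perfect matching for every node $v$. Every cell of depth 1 in $D_k$ contains a triangle of $J_k$ whose removal from $J_k$ leaves a graph with a perfect matching.*

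**Proof.** We find the matchings by induction, the case $k=1$ being clear. Let $k\ge2$. If $v$ is the top node $A^-$, take all links. If $v$ is a top node $B^\rho$, take $[A^-,B^{-\rho}]$ and perfect matchings of the other squares.

Otherwise the node or cell in question lies in a child $W$. Deleting $A^+$ or $A^-$ from the top square of $W$ gives two copies of $J_{k-1}$, and the induction hypothesis applies to at least one of them. Take the matching it provides, and add the terminal of $W$ at the deleted node. Cover the other child by all its links if $c_2$ has been used, and by edges of squares if not. Exactly one of $c_1,c_3$ is now in use. Match the remaining top node $B^\rho$ to $A^-$.

A graph in which the deletion of any node leaves a perfect matching is connected and has no bridge. As $J_k$ has maximum degree at most 3, it is 2-connected. □

## 3. The disjunctive operator

Applying the disjunctive procedure to the variables in $F\subset E$ yields [4]

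$$P_F(\mathcal K)=\operatorname{conv}\{x\in\mathcal K: x_e\in\{0,1\}\text{ for all }e\in F\}.$$

The *disjunctive index* is the least $|F|$ with $P_F(\mathcal K)=\operatorname{conv}(\mathcal K^0)$.

**Theorem 2.** *Let $n=|V(H_k)|$. For each of the three problems on $H_k$, the disjunctive index lies between $n/16$ and $3n/2$.*

**Proof.** The upper bound is the number of edges. Suppose that $|F|<n/16$, so that $|F|<2^{k-1}$. Each half contains $2^{k-1}$ cells of depth 1, so it contains one with no non-terminal edge in $F$.

In each factor of (1), put $1/2$ on the triangle that Lemma 1 gives in this cell, and 1 on a perfect matching of the other nodes. The resulting point lies in $P_F(\mathcal K)$ and violates the $U$-inequality of either triangle. □

## 4. The operators $N$ and $N_+$ and their properties

We regard a symmetric matrix indexed by $\{0\}\cup E$ as a symmetric bilinear form $Y(g,h)$ on the affine functions of $x\in\mathbb R^E$. Its entries are $Y(1,1)$, $Y(1,x_e)$ and $Y(x_e,x_f)$. The functional $Y(g,\cdot)$ is the *column* of $g$. Evaluation at a point $y$ is denoted by $\hat y$.

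For a compact convex set $Q\subset[0,1]^E$, let $M(Q)$ consist of the $Y$ with $Y(1,1)=1$ such that, for every $e\in E$,

- $Y(x_e,x_e)=Y(1,x_e)$, and
- the columns of $x_e$ and $1-x_e$ are nonnegative combinations of functionals $\hat y$ with $y\in Q$.

Let $M_+(Q)$ be the set of psd members of $M(Q)$. Then

$$N(Q)=\{x:\hat x=Y(1,\cdot)\text{ for some }Y\in M(Q)\},$$

and $N_+(Q)$ is defined in the same way from $M_+(Q)$. Both sets are convex, lie in $Q$, and contain all 0–1 points of $Q$. For $T\in\{N,N_+\}$, the *$T$-index* of $Q$ is the least $r$ for which $T^r(Q)$ is the convex hull of these points. The $N_+$-index never exceeds the $N$-index.

### 4.1. Faces, products and perturbations

The following facts are known; see [7,10,11]. Part (c) is the "glue" lemma of [1] in general form.

**Lemma 3.** *Let $T\in\{N,N_+\}$.*

(a) *If $g$ is affine and nonnegative on $Q$, and $F=Q\cap\{g=0\}$, then $T^r(F)=T^r(Q)\cap F$. So the index of $F$ is at most that of $Q$.*

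(b) *If $\pi:Q\to Q'$ only copies and deletes coordinates, then $\pi(T^r(Q))\subset T^r(Q')$.*

(c) $T^r(Q\times Q')=T^r(Q)\times T^r(Q')$.

(d) *For any edge $e$, the index of $Q$ is at most one more than the larger of the indices of its faces $x_e=0$ and $x_e=1$.*

(e) *For any non-isolated node $v$, the index of $\mathcal K_=(G)$ is at most one more than the largest index of $\mathcal K_=(G-u-v)$ over the neighbors $u$ of $v$.*

**Proof.** For (a)–(c) it suffices to take $r=1$. In (a), the numbers $Y(x_e,g)$ and $Y(1-x_e,g)$ are nonnegative, so both vanish when $Y(1,g)=0$. In (b), use the form $Y(g\circ\pi,h\circ\pi)$.

One inclusion in (c) follows from (b). For the other, join matrices for $x$ and $x'$ by the cross entries $x_ex'_f$. The columns have the required form. The Schur complement of $Y(1,1)$ is block diagonal, so semidefiniteness is preserved.

For (d) and (e), split the column of 1 according to $1=x_e+(1-x_e)$ or $1=x(\delta(v))$, and apply (a). □

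**Lemma 4.** *Let $Y^0$ be psd, with kernel spanned by $h$. If $Y$ is symmetric and $Y(h,h)>0$, then $(1-\varepsilon)Y^0+\varepsilon Y$ is psd for all small $\varepsilon>0$.*

**Proof.** On a fixed complement of $h$ the form is positive definite for small $\varepsilon$. The Schur complement of this block is $\varepsilon Y(h,h)-O(\varepsilon^2)$. □

**Lemma 5.** *For each of the three problems, the $N$-index of $\mathcal K(H_k)$ is at most $3k$.*

**Proof.** We claim that the relaxation on a cell of depth $j\ge1$, with its terminals fixed at 0–1 values, has index at most $3j-2$.

Fixing $c_1,c_2,c_3$ turns this relaxation into a product. The factor of the top square is integral or empty, because the square is bipartite. The other factors are relaxations of the same kind on the children. For $j=1$ only one edge has to be fixed, and there are no other factors. The claim follows by induction from Lemma 3(c),(d).

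In $H_k$, fixing $a$ and $b$ costs two more steps. □

### 4.2. A matrix for the point $q_k$

Let $k\ge3$. A *simple point* of $\mathcal K_=(J_k)$ is given by a pair $(J,\mathcal M)$. Here $J$ is an induced copy of $J_j$ in $J_k$, with $j\in\{k-1,k-2\}$, and $\mathcal M$ is a perfect matching of the nodes outside $J$. The point equals $q_j$ on $J$, 1 on $\mathcal M$ and 0 elsewhere.

**Lemma 6.** *For $k\ge3$ there is a symmetric form $Y$ on the affine functions of $\mathbb R^{E(J_k)}$ with the following properties.*

(i) *$Y(1,\cdot)=\hat q_k$, and $Y(x_e,x_e)=Y(1,x_e)$ for every edge $e$.*

(ii) *$Y(x(\delta(v))-1,\cdot)=0$ for every node $v$.*

(iii) *For every edge $e$ and $g\in\{x_e,1-x_e\}$, the column of $g$ is a nonnegative combination of functionals $\hat y$, where each $y$ is a simple point $(J,\mathcal M)$ with $g(y)=1$ and $e\notin E(J)$.*

**Proof.** Let $W_1$ be the first child of $D_k$, with terminals $c_1,c_2$. Let $S$ be the top square of the second child. Let $W_2$ and $W_3$ be the children of the second child, with terminals $d_1,d_2$ and $d_2,d_3$. The links at the nodes $A^+,A^-,B^+,B^-$ of $S$ are then $c_2,c_3,d_1,d_3$.

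*Parameters.* We express every edge variable as an affine function of parameters $t,\mu,\nu,w,\tau$ and $\eta_R$, where $R$ ranges over the squares in $W_1,W_2,W_3$. Put

$$c_1=\frac{1-t+\mu}2,\qquad c_2=\frac{1+t+\mu}2,\qquad c_3=1-c_1,$$

$$d_1=\frac{1+t+\nu}2,\qquad d_2=\frac{1+w}2,\qquad d_3=\frac{1+t-\nu}2 .$$

The edge $[A^\sigma,B^\rho]$ of $S$ gets

$$z_{\sigma\rho}=\frac{1-t-\sigma\mu-\rho\nu+\sigma\rho\tau}4 .$$

The edges from the top node $A^-$ of $J_k$ to $B^+$ and $B^-$ get $1-c_1$ and $c_1$. We call the twelve edges treated so far the *skeleton*.

Now let $\alpha,\beta$ be the first and second terminal of $W_i$. Every other link of $W_i$ gets $(\alpha+\beta)/2$. The edge $[A^\sigma,B^\rho]$ of a square $R$ in $W_i$ gets

$$\frac{1-\xi}2+\frac{\sigma\rho\,\eta_R}4 .\tag{2}$$

If $R$ is the top square of $W_i$, then $\xi=\alpha$ for $\sigma=+$ and $\xi=\beta$ for $\sigma=-$. For the other squares, $\xi=(\alpha+\beta)/2$.

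With these expressions, all degree equations hold identically in the parameters.

*The form.* On the affine functions of the parameters, define a symmetric form by

$$Y(1,1)=Y(\mu,\mu)=Y(\nu,\nu)=Y(w,w)=Y(\tau,\tau)=Y(t,w)=1,\qquad Y(\eta_R,\eta_R)=2 .$$

All other entries are 0, including $Y(t,t)$. By substitution, this defines $Y$ on the affine functions of $x$, and (ii) holds. The column of 1 is evaluation at the point where all parameters vanish, and this point is $q_k$.

More generally, let $g=g_0+g_tt+g_\mu\mu+g_\nu\nu+g_ww+g_\tau\tau+\sum_Rg_R\eta_R$ with $g_0>0$. The column of $g$ is $g_0$ times evaluation at

$$(t,\mu,\nu,w,\tau)=\frac1{g_0}(g_w,\ g_\mu,\ g_\nu,\ g_t+g_w,\ g_\tau),\qquad\eta_R=\frac{2g_R}{g_0}.\tag{3}$$

We call (3) the *point of $g$*. For the skeleton we obtain the following points, all with $\eta=0$.

| $g$ | $(t,\mu,\nu,w,\tau)$ |
|---|---|
| $c_1$ | $(0,1,0,-1,0)$ |
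| $c_2$ | $(0,1,0,1,0)$ |
| $d_1$ | $(0,0,1,1,0)$ |
| $d_2$ | $(1,0,0,1,0)$ |
| $d_3$ | $(0,0,-1,1,0)$ |
| $z_{\sigma\rho}$ | $(0,-\sigma,-\rho,-1,\sigma\rho)$ |

In the first five rows, the point of $1-g$ is the negative of the point of $g$. Each of these functions equals 1 at its own point. The table also shows:

$(*)$ If $\gamma$ is a terminal of $W_i$, then both terminals of $W_i$ equal 1 at the point of $\gamma$, and both equal 0 at the point of $1-\gamma$.

*Decomposition of the columns.* Call the following vectors $(t,\mu,\nu,w,\tau)$ *states*:

- $(0,\mu,\nu,w,\mu\nu)$ with $\mu,\nu,w\in\{1,-1\}$;
- $(1,0,0,1,0)$ and $(-1,0,0,-1,\pm2)$.

At a state, all skeleton edges are 0 or 1. In the first group, $c_1=c_2$ and $d_1\ne d_3$. In the second, $c_1\ne c_2$ and $d_1=d_2=d_3$. So exactly one of $W_1,W_2,W_3$ has unequal terminals.

Let $\eta=0$. The cell with unequal terminals, of depth $j$, carries $q_j$ on a copy of $J_j$. A cell with both terminals 1 has 1 on its links and 0 on its squares. A cell with both terminals 0 has 0 on its links and $1/2$ on its squares, which is an average of perfect matchings of these squares. Hence every state gives a convex combination of simple points.

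This remains true if $\eta_R=\pm2$ for a square $R$ in a cell with both terminals 0. That change only selects one of the two perfect matchings of $R$.

Every point in the table, and the negative of each of the first five, is a state or the midpoint of two states. So the column of a skeleton edge $e$ is a nonnegative combination of evaluations at simple points $y$. They all have $y_e=1$, because their weighted average does.

A non-terminal link of $W_i$ is $(\alpha+\beta)/2$. By $(*)$ it equals 1 at the points of $\alpha$ and $\beta$, so the same conclusion holds for its column.

An edge (2) is a nonnegative combination of the functions $1-\gamma+\sigma\rho\,\eta_R/2$ with $\gamma\in\{\alpha,\beta\}$. The point of such a function is the point of $1-\gamma$, with $\eta_R$ changed to $2\sigma\rho$. By $(*)$, both terminals of $W_i$ vanish there, and hence in the states into which that point decomposes. So we again obtain a convex combination of simple points, at which (2) equals 1.

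No coordinate of $q_j$ equals 1, so $y_e=1$ implies $e\in\mathcal M$. This proves (iii) for $g=x_e$. It also gives $Y(x_e,x_e)=Y(x_e,1)$, which completes (i).

Finally, by (ii) the column of $1-x_e$ is the sum of the columns of the other edges $f$ at one end of $e$. If $f\in\mathcal M$, then $y_e=0$ and $e\notin E(J)$. This proves (iii) for $g=1-x_e$. □

The form $Y$ is not psd, since $Y(t,t)=0$ and $Y(t,w)=1$.

## 5. The $N_+$-index of the three problems

We begin with perfect matchings. Let $Y\in M(\mathcal K_=(G))$. We write $g\approx h$, and call $g$ and $h$ *equivalent*, if their columns coincide. The definition of $M$ gives $x(\delta(v))\approx1$ for every node, and $Y(x_e,x_f)=0$ for distinct adjacent edges.

In the next two lemmas, $G$ contains all nodes of a cell and has no additional edges at these nodes. A terminal of the cell may be missing from $G$. It is then read as the zero function.

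**Lemma 7.** *If $Y\in M(\mathcal K_=(G))$, the links at the top square of the cell satisfy*

$$a+b\approx c_1+c_3\qquad\text{and}\qquad Y(a-b,a-b)=Y(c_1-c_3,c_1-c_3).$$

**Proof.** Let $z_{\sigma\rho}$ be the variable of $[A^\sigma,B^\rho]$. By the degree equations, $a+b$ and $c_1+c_3$ are both equivalent to $2-\sum z_{\sigma\rho}$. Likewise,

$$b-a\approx\sum\sigma z_{\sigma\rho},\qquad c_3-c_1\approx\sum\rho z_{\sigma\rho}.$$

Since $Y$ vanishes on pairs of adjacent edges, both quadratic expressions equal

$$\sum Y(z_{\sigma\rho},z_{\sigma\rho})-2Y(z_{++},z_{--})-2Y(z_{+-},z_{-+}).\qquad□$$

**Lemma 8.** *If $Y\in M_+(\mathcal K_=(G))$, then all links of the cell are equivalent.*

**Proof.** We use induction on the depth, depth 0 being trivial. The children share $c_2$, so all their links are equivalent. In particular $c_1\approx c_3$, and Lemma 7 gives $Y(a-b,a-b)=0$. As $Y$ is psd, $a\approx b$. Now $a+b\approx c_1+c_3$ gives $a\approx c_1$. □

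The whole induction takes place within a single matrix, so it costs only one step.

**Theorem 9.** *For every $k\ge1$, the $N_+$-index of $\mathcal K_=(H_k)$ is 1.*

**Proof.** Let $x\in N_+(\mathcal K_=(H_k))$. By Lemma 8, all links have the same value $\theta$ in $x$. So $x$ is a convex combination, with weights $\theta$ and $1-\theta$, of the perfect matching formed by the links and a fractional perfect matching of the squares. The squares form a bipartite graph, so $x\in\operatorname{conv}(\mathcal K^0_=)$. The index is not 0, by Theorem 2. □

For the other two problems the convex hull has full dimension. This allows us to make the matrix of Lemma 6 psd by mixing it with 0–1 solutions.

Let $\mathcal K$ be $\mathcal K_\le(J_k)$ or $\mathcal K_\ge(J_k)$, and write its $V$-inequality as $h\ge0$, where

$$h=\frac{|V|-1}2-x(E)\qquad\text{or}\qquad h=x(E)-\frac{|V|+1}2,$$

respectively. Let $Z_k$ be the set of points of $\mathcal K^0$ with $h=0$, and let $p_k$ be its barycenter.

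The set $Z_k$ affinely spans the hyperplane $h=0$. For matchings this follows from Lemma 1 and the theorem of Pulleyblank and Edmonds [13]: the $V$-inequality defines a facet when the graph is 2-connected and the deletion of any node leaves a perfect matching. For coverings, a perfect matching of $J_k-v$ together with any edge at $v$ belongs to $Z_k$. An affine function vanishing on $Z_k$ therefore has equal coefficients on adjacent edges, and so it is a multiple of $h$.

**Lemma 10.** *If $k\ge2r+1$, then $(1-\varepsilon)p_k+\varepsilon q_k\in N_+^r(\mathcal K)$ for all small $\varepsilon>0$.*

**Proof.** For $r=0$ this follows from convexity. Let $r\ge1$, take $Y$ from Lemma 6, and put

$$Y^0(g,g')=\frac1{|Z_k|}\sum_{z\in Z_k}g(z)g'(z),\qquad Y^\varepsilon=(1-\varepsilon)Y^0+\varepsilon Y .$$

The form $Y^\varepsilon$ has the required diagonal, and its column of 1 is evaluation at $(1-\varepsilon)p_k+\varepsilon q_k$. The kernel of $Y^0$ is spanned by $h$. The degree equations imply $h=-1/2$, so $Y(h,h)=1/4$ by Lemma 6(ii). By Lemma 4, $Y^\varepsilon$ is psd for small $\varepsilon$.

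Fix $g\in\{x_e,1-x_e\}$ and write $Y(g,\cdot)=\sum_i\lambda_i\hat y_i$ as in Lemma 6(iii). Let $y_i'$ be obtained from the simple point $y_i$ by replacing $q_j$ with $p_j$ on its subgraph $J$. Since $e\notin E(J)$, the point $y'_i$ is an average of points $z\in Z_k$ with $g(z)=1$.

Fixing the edges outside $J$ at their values in $y_i$ gives a face of $\mathcal K$. This face is a copy of the relaxation for $J_j$, and $j\ge2r-1$. By induction and Lemma 3(a), there is $\theta\in(0,1)$ such that

$$y''_i=(1-\theta)y'_i+\theta y_i\in N_+^{r-1}(\mathcal K)\qquad\text{for all }i .$$

Now

$$Y^\varepsilon(g,\cdot)=\frac\varepsilon\theta\sum_i\lambda_i\hat y''_i+\Big[(1-\varepsilon)Y^0(g,\cdot)-\frac{\varepsilon(1-\theta)}\theta\sum_i\lambda_i\hat y'_i\Big].$$

The column $Y^0(g,\cdot)$ gives weight $1/|Z_k|$ to every $z\in Z_k$ with $g(z)=1$. For small $\varepsilon$, the bracket is therefore a nonnegative combination of evaluations at 0–1 points of $\mathcal K$. Hence $Y^\varepsilon\in M_+(N_+^{r-1}(\mathcal K))$. □

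**Theorem 11.** *For the matching and covering problems on $H_k$, both the $N_+$-index and the $N$-index lie between $\lceil k/2\rceil$ and $3k$.*

**Proof.** Take $r=\lceil k/2\rceil-1$ in Lemma 10. The resulting point has $h=-\varepsilon/2$, so the $N_+$-index on $J_k$ is at least $\lceil k/2\rceil$. By (1) and Lemma 3(a),(c), the same holds on $H_k$. The upper bound is Lemma 5. □

## 6. The $N$-index of the perfect matching problem

**Lemma 12.** *If $k\ge2r+1$, then $q_k\in N^r(\mathcal K_=(J_k))$.*

**Proof.** The case $r=0$ is clear. For $r\ge1$, induction and Lemma 3(a) show that every simple point lies in $N^{r-1}(\mathcal K_=(J_k))$. So the matrix of Lemma 6 belongs to $M(N^{r-1}(\mathcal K_=(J_k)))$. □

Let $\iota_k$ be the $N$-index of $\mathcal K_=(H_k)$, and put $\iota_0=0$.

**Lemma 13.** *For every $k\ge0$, $\iota_{k+1}\le\iota_k+1$.*

**Proof.** By the proof of Theorem 9, a point of $\mathcal K_=(H_j)$ lies in the perfect matching polytope exactly when all its links have the same value.

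Let $Q=N^{\iota_k}(\mathcal K_=(H_{k+1}))$, and let $W$ be a child of either half. At every point of $Q$, the links of $W$ have the same value. For $k=0$ this is trivial. For $k\ge1$, apply Lemma 3(b) to the map that copies the values on $W$ onto both halves of $H_k$.

Let $Y\in M(Q)$ and $\hat x=Y(1,\cdot)$. In each half $c_1=c_3$ holds on $Q$, so $c_1\approx c_3$. By Lemma 7,

$$0=Y(a-b,a-b)=Y(a,1-b)+Y(b,1-a).$$

Both terms are nonnegative, so $x_a=Y(a,b)=x_b$. Together with $a+b\approx c_1+c_3$, this shows that all links have the same value in $x$. □

**Theorem 14.** *The $N$-index of $\mathcal K_=(H_k)$ lies between $\lceil k/2\rceil$ and $k$.*

**Proof.** The upper bound follows from Lemma 13. Let $r=\lceil k/2\rceil-1$. By Lemma 12 and Lemma 3(c), the point $(q_k,q_k)$ survives $r$ steps of $N$ on the face (1). This face has no 0–1 points, so Lemma 3(a) gives $\iota_k>r$. □

**Corollary 15.** *For all integers $1\le s\le r$ there is a graph, not necessarily connected, that has a perfect matching and for which $\mathcal K_=$ has $N_+$-index $s$ and $N$-index $r$.*

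**Proof.** By Lemma 13 and Theorem 14, $\iota_k=r$ for some $k\ge1$.

Section 7 of [1] shows that, for even $n$ and $3\le|U|=2i+1\le n/2$, the $U$-inequality of $\mathcal K_=(K_n)$ first becomes valid after $i$ steps, for both $N$ and $N_+$. So both indices of $\mathcal K_=(K_{4s+2})$ equal $s$. Take the disjoint union of $K_{4s+2}$ and $H_k$, and apply Lemma 3(c) and Theorem 9. □

Since $H_k$ has tree-width at most 3, the following bound is attained up to a constant factor for each fixed $\kappa\ge3$.

**Theorem 16.** *If $G$ has $n$ nodes and tree-width at most $\kappa$, then the $N$-index of $\mathcal K_=(G)$ is at most $(\kappa+1)\log_2n$.*

**Proof.** A graph with an isolated node has an empty relaxation and index 0. This covers $n=1$. In general, $G$ has a set of at most $\kappa+1$ nodes whose removal leaves components with at most $n/2$ nodes [14]. Apply Lemma 3(e) to each of these nodes in turn, if it is still present. Then use Lemma 3(c) and induction on the remaining components. □

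## 7. The indices of bricks

A *brick* is a 3-connected graph in which the deletion of any two nodes leaves a perfect matching. Its perfect matching polytope has dimension $|E|-|V|$ [9], so it has the same affine hull as $\mathcal K_=$.

In Theorem 9 the psd constraint was used to derive new equations. On a brick there are none to derive, and the constraint can be omitted from the last step.

**Theorem 17.** *Let $G$ be a brick and $r\ge1$. If $N_+^r(\mathcal K_=)=\operatorname{conv}(\mathcal K_=^0)$, then $N(N_+^{r-1}(\mathcal K_=))=\operatorname{conv}(\mathcal K_=^0)$. In particular, $\mathcal K_=$ has $N_+$-index 1 if and only if it has $N$-index 1.*

**Proof.** Let $Q=N_+^{r-1}(\mathcal K_=)$. Suppose that $Y\in M(Q)$ and $Y(1,\cdot)=\hat x$ with $x\notin\operatorname{conv}(\mathcal K^0_=)$. The point $x$ lies in $\mathcal K_=$, and hence in the affine hull of the polytope. So it violates a facet-defining inequality $h\ge0$ with $h=\sum_{e\in\delta(U)}x_e-1$. The entries of $Y$ are nonnegative, so

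$$Y(h,h)=\sum_{\substack{e,f\in\delta(U)\\e\ne f}}Y(x_e,x_f)-h(x)>0 .$$

Let $Y^0(g,g')$ be the average of $g(z)g'(z)$ over the perfect matchings $z$ in this facet. The functions that vanish on the affine hull lie in the kernels of both $Y$ and $Y^0$. Modulo these functions, the kernel of $Y^0$ is spanned by $h$.

By Lemma 4, $(1-\varepsilon)Y^0+\varepsilon Y\in M_+(Q)$ for small $\varepsilon>0$. This gives a point of $N_+(Q)$ at which $h$ equals $\varepsilon h(x)<0$, a contradiction. □

We now show that the last assertion of Theorem 17 has no analogue for index 2.

**Lemma 18.** *For every node $v$ of $J_k$, the $N_+$-index of $\mathcal K_=(J_k-v)$ is at most 1.*

**Proof.** Let $Y\in M_+(\mathcal K_=(J_k-v))$ and $\hat x=Y(1,\cdot)$. Extend $x$ to $D_k$ by reading the terminal $a$ as the constant 1 and all other missing edges as 0. The degree equations then hold at every node except $v$.

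We claim that on every cell $W$ containing $v$, the vector $x$ is the mean of a random matching that covers exactly the nodes of $W$ other than $v$. These matchings may use terminals, and by parity each uses exactly one. The case $W=D_k$ proves the lemma.

Suppose first that $v$ lies in the top square of $W$. By Lemma 8, all links of the children are equivalent to $c_1$.

- If $v=B^\rho$, these links vanish. The remaining edges form a path and disjoint squares, and the claim follows.
- If $v=A^\sigma$, the two square edges $e,f$ at $A^{-\sigma}$ are both equivalent to $1-c_1$. Then $Y(x_e,x_e)=Y(x_e,x_f)=0$. So all links of $W$ other than the one at $v$ have value 1, and $x$ is integral on $W$.

Suppose now that $v$ lies in a child of $W$, and draw a matching of this child by induction. By Lemma 8, all links of the other child have the value $x_{c_2}$. If the matching uses $c_2$, add all these links. If it does not, add a random perfect matching of the squares of the other child, with mean $x/(1-x_{c_2})$ on those squares.

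Exactly one top node $B^\rho$ of $W$ is now uncovered. Writing $z_{\sigma\rho}$ for the value of $x$ on $[A^\sigma,B^\rho]$, a given $B^\rho$ is uncovered with probability $z_{+\rho}+z_{-\rho}$. Match it to $A^\sigma$ with probability proportional to $z_{\sigma\rho}$, and add the terminal at $A^{-\sigma}$. The resulting random matching has mean $x$ on $W$. □

**Theorem 19.** *For $k\ge4$, let $G_k$ be obtained from $J_k$ by adding a node adjacent to all other nodes. Then $G_k$ is a brick, and $\mathcal K_=(G_k)$ has $N_+$-index 2 and $N$-index at least $\lfloor k/2\rfloor$.*

**Proof.** Let $o$ be the new node. By Lemma 1, $G_k$ is 3-connected and $G_k-o-v$ has a perfect matching for every $v\ne o$. For distinct $u,v\ne o$, take a perfect matching of $J_k-u$ and rematch the partner of $v$ to $o$. So $G_k$ is a brick.

Lemma 18 and Lemma 3(e), applied at $o$, show that the $N_+$-index is at most 2.

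Consider the face on which $o$ is matched to the top node $A^-$, with $c_1=c_3=1$ and $c_2=0$. It is a copy of $\mathcal K_=(J_{k-1})\times\mathcal K_=(J_{k-1})$. As in Theorem 14, its $N$-index is at least $\lceil(k-1)/2\rceil=\lfloor k/2\rfloor$, and so is that of $\mathcal K_=(G_k)$. Since $\lfloor k/2\rfloor\ge2$, Theorem 17 shows that the $N_+$-index is exactly 2. □

It remains open whether the ratio of the $N$-index to the $N_+$-index of $\mathcal K_=(G)$ is $O(\log n)$ for all graphs with $n$ nodes and positive index.
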